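# Learning the Signed Distance Function with the Hinge Kantorovich–Rubinstein Loss: Exact Bias and Minimax Rates from One Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Béthune et al. (2023) state that the 1-Lipschitz minimizers of the Hinge Kantorovich–Rubinstein (HKR) risk recover the Signed Distance Function (SDF) of a distribution's support exactly, for every hinge weight $\lambda>0$. Their statement concerns the population risk and uses negative examples drawn with knowledge of the support. We show that it is false in general, and we replace it with sharp guarantees. For distributions with densities, exact recovery is equivalent to a mass balance along the normals to the boundary. On smooth domains the uniform error is otherwise asymptotic to an explicit constant over $\lambda$, and corners can raise it to $\lambda^{-1/d}$. We then remove the need to know the support. Starting from $n$ positive examples and uniform noise, an alternating HKR procedure learns the SDF of any compact support. After polylogarithmically many rounds, it attains the minimax rates $(\log n/n)^{2/(d+1)}$ on smooth domains and $(\log n/n)^{2/k}$ on $k$-dimensional manifolds, without knowing $k$.

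## 1 Introduction

A one-class classifier sees examples from a single distribution $P$ and must decide which new points belong with them. Let $X\subset\mathbb R^d$, $d\ge2$, be the compact support of $P$, and let $\Gamma=\partial X$. A natural score for this task is the Signed Distance Function
$$S(x)=\begin{cases}\operatorname{dist}(x,\Gamma)&\text{if }x\in X,\\-\operatorname{dist}(x,\Gamma)&\text{otherwise.}\end{cases}$$
It is 1-Lipschitz, and $|S(x)|$ measures the perturbation needed to change the correct answer at $x$.

Béthune et al. [1] learn $S$ by classifying $P$ against a negative distribution $Q$. They minimize, over 1-Lipschitz functions, the HKR risk with margin $m>0$:
$$\mathcal E(f;P,Q)=\int\big[\lambda(m-f)_+-f\big]\,dP+\int\big[\lambda(m+f)_++f\big]\,dQ.$$
Suppose that $Q$ fills the region at distance at least $2m$ from $X$. Their Theorem 1 asserts that, for every $\lambda>0$, each minimizer equals $S+m$ on both supports.

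Two issues arise. The first is the **bias at finite $\lambda$**. The proof takes the hinge term to vanish at the optimum, but a small violation of the margin can gain more in the linear term than it costs. The second is the **dependence on the unknown support**. Building $Q$ requires knowing $X$, and the theorem gives no guarantee for a finite sample.

We resolve both issues. **(1)** We identify the limit of the minimizers as $\lambda\to\infty$ for every compact support, with a uniform error bound of optimal order (Theorem 1). **(2)** We give a necessary and sufficient condition for the conclusion of [1], and compute the leading term of the error on smooth domains (Theorem 2). **(3)** We prove that an alternating procedure learns $S$ from finitely many positive examples alone (Theorem 3), at rates that no estimator can improve (Theorem 4).

## 2 Related Work

**HKR loss and distance fields.** The loss is due to Serrurier et al. [2]. The vanishing of the hinge term in [1] is drawn from their Proposition 2, and this is the step that fails. The closest later result is that of Coiffier and Béthune [3]. They impose a zero hinge term as a hard constraint, which amounts to $\lambda=\infty$. They also assume exact inside/outside labels and an empty shell around the true boundary. Convergence of the optimal empirical risk is shown in [4]. These works do not bound the bias at finite $\lambda$ or the SDF error from a finite sample.

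**Transport and mass balance.** Mass balance along rays is a classical feature of Monge's problem [5]. Lunz et al. [6] showed that the distance to a data manifold is a Kantorovich potential when the projection pushes one distribution onto the other. The sufficiency half of Theorem 2(i) is a signed version of their argument.

**Support estimation.** The rates in Theorem 4 are known for dedicated geometric estimators in Hausdorff distance. See [7] for $r$-convex hulls of domains, [8, 9] for manifolds, and [10] for an estimator covering both. Our function $F_K$ below is the distance-function counterpart of the $r$-convex hull, and our lower bound uses an empty-cell argument in the spirit of [9]. The new point is that HKR training attains these rates for the whole SDF.

**Artificial negatives.** Anomaly detection as classification against a reference measure is analyzed in [11]. Iterative selection of reliable negatives is familiar from positive-unlabeled learning [12]. The idea of alternating HKR fits with updates of $Q$ comes from [1], where convergence from the uniform initialization is not proved.

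## 3 Method

We write $D(x,r)$ for the open ball, $|A|$ for volume, $X^r=\{\operatorname{dist}(\cdot,X)\le r\}$, and $\|g\|_A=\sup_A|g|$. Throughout, $B$ is a convex body containing $X^{4m}$. A set has *reach* at least $\tau$ if each point at distance less than $\tau$ from it has a unique nearest point in it [13]. A *smooth domain* is a compact domain bounded by a smooth hypersurface of reach at least $4m$.

Minimizers are taken over all 1-Lipschitz functions on $\mathbb R^d$. They exist by the Arzelà–Ascoli theorem, because the risk tends to infinity with $\|f\|_B$. All proofs are in the appendix.

### 3.1 SDF learning with a known complementary distribution

**Definition 1 (Complementary distribution).** $Q$ is *complementary* to $P$ if its support is $Z=\{z\in B:\operatorname{dist}(z,X)\ge2m\}$.

This is the notion of [1], with its positivity requirement read as full support.

For a compact set $K$, put $W_K=\{\operatorname{dist}(\cdot,K)<2m\}$ and
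$$F_K(x)=\begin{cases}\operatorname{dist}(x,W_K^c)-m&\text{if }x\in W_K,\\ m-\operatorname{dist}(x,K)&\text{otherwise.}\end{cases}$$
We always have $F_X\ge S+m$, with equality when $X$ has reach at least $4m$ (Appendix A.1). For a compactly supported distribution $\mu$, let
$$r_\mu(\lambda)=\sup\Big\{r\ge0:\ \mu(D(x,r))\le\tfrac1{1+\lambda}\text{ for some }x\in\operatorname{supp}\mu\Big\}.$$
By compactness, $r_\mu(\lambda)\to0$ as $\lambda\to\infty$.

**Theorem 1. Uniform error for any support.** *Let $Q$ be complementary to $P$, let $\lambda>0$, and let $f$ be any minimizer.*

*(i) On $X\cup Z$ we have $-r_P(\lambda)\le f-F_X\le r_Q(\lambda)$. If $X$ has reach at least $4m$, then*
$$-r_P(\lambda)\le f-m-S\le r_Q(\lambda)\quad\text{on all of }B.$$

*(ii) If $P$ is uniform on $[0,1]^d$ and $Q$ is uniform on $Z$, then $\|f-m-S\|_{X\cup Z}\ge c(1+\lambda)^{-1/d}$, where $c>0$ does not depend on $\lambda$.*

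When small balls centered on the supports have mass at least of order $r^d$, part (i) gives error $O(\lambda^{-1/d})$. Part (ii) shows that this order is optimal. It also contradicts Theorem 1 of [1] for every $\lambda>0$.

### 3.2 Exact recovery and exact bias

Let $\pi$ be the nearest-point projection onto $\Gamma$, which is defined Lebesgue-almost everywhere.

Suppose for a moment that $X$ is a smooth domain, with outer normal $\nu$ and surface measure $\sigma$. If $P,Q$ have bounded densities $p,q$, the area formula gives $\pi_\#P=\alpha\sigma$ and $\pi_\#Q=\beta\sigma$ with $\alpha,\beta$ bounded. For continuous $p,q$ and $y\in\Gamma$, set
$$\tilde q(y)=q(y+2m\nu(y))\det(\mathrm{Id}+2m\nabla_\Gamma\nu(y)),\qquad h=\frac{(\alpha-\beta)_+}{\tilde q}-\frac{(\beta-\alpha)_+}{p}.$$

**Theorem 2. The bias of the HKR loss.** *Let $P$ and $Q$ be absolutely continuous, with $Q$ complementary to $P$ and $P(\Gamma)=0$.*

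*(i) Fix any $\lambda>0$. If $\pi_\#P=\pi_\#Q$, every minimizer equals $S+m$ on $X\cup Z$. Otherwise no minimizer does.*

*(ii) Suppose also that $X$ is a smooth domain, and that $p,q$ are continuous and positive on $X,Z$ respectively. Then any minimizers $f_\lambda$ satisfy*
$$\lim_{\lambda\to\infty}\lambda\,\|f_\lambda-m-S\|_B=\|h\|_{L^\infty(\sigma)},$$
*and $\lambda(f_\lambda-m)\to h$ in $L^2(\sigma)$.*

Along each normal, the heavier class pushes the learned boundary into the lighter one. Balance already fails for uniform distributions when $X$ is a disc centered in a square $B$: there $\alpha$ is constant and $\beta$ is not.

### 3.3 Finding the complementary distribution by alternating minimization

We now observe only $x_1,\dots,x_n\in X$, with empirical measure $P_n$. We keep the loss and the uniform initialization of [1], and replace their Newton–Raphson update with rejection.

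**Algorithm 1: Alternating HKR minimization with rejection**

1. Set $Z_0=B$.
2. For $t=0,\dots,T$, let $Q_t$ be uniform on $Z_t$, let $f_t$ be any minimizer of $\mathcal E(\cdot\,;P_n,Q_t)$, and set $Z_{t+1}=\{z\in Z_t:f_t(z)<-m\}$.
3. Return $\hat f(x)=\inf_{z\in Z_T}\big(f_T(z)+|x-z|\big)$.

The last step takes the largest 1-Lipschitz (McShane) extension of $f_T$ from $Z_T$. The loss on positive examples is decreasing, so $\hat f$ is itself a minimizer of the last risk. This step only fixes values that the risk does not see.

Write $W=\bigcup_iD(x_i,2m)$. The number of rounds is governed by the data-dependent quantity
$$\kappa=\frac1{|B|}\max_i\int_{D(x_i,2m)}\frac{dz}{P_n(D(z,2m))}.$$
Also let $\chi(m)=\max_{y\in\Gamma}\operatorname{dist}(y,\{S\le-3m\})$. By Dini's theorem, $\chi(m)\to0$ as $m\to0$ for every compact $X$.

**Theorem 3. SDF learning from one class.** *There is a constant $C_d$, depending only on $d$, with the following property. Assume $|X^{2m}|\le|B|/4$, and let $\rho\in(0,2m]$ satisfy $X^{2m-\rho}\subset W$. Suppose that*
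$$\lambda\ge2n,\qquad T>\min\{n,\ 1+(1+4\kappa)\log n\},\qquad \eta:=C_d\,m\Big(\frac{T|B|}{\lambda m^d}\Big)^{\frac2{d+1}}\le\frac m2.$$
*Then Algorithm 1 is well defined, and the following bounds hold on all of $B$.*

*(i) For any compact $X$: $\ -\rho\le\hat f-m-S\le4\chi(m)$.*

*(ii) If $X$ has reach at least $4m$: $\ -\rho\le\hat f-m-S\le\eta$.*

The theorem is deterministic. For i.i.d. data, the choice $\rho=2m$ is almost surely admissible for large $n$. Part (i) therefore yields any desired accuracy for every compactly supported distribution, by taking $m$ small and then $n$, $T$ and $\lambda$ large. In part (ii), the margin can stay fixed.

## 4 Properties

### 4.1 Minimax rates

Fix $m$, $B$ and $p_{\min}>0$. Among the distributions with $X^{4m}\subset B$ and $|X^{2m}|\le|B|/4$, define the following classes.

- $\mathcal P_d$: the support is a smooth domain, on which $P$ has density at least $p_{\min}$. Set $\gamma_d=(d+1)/2$.
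- $\mathcal P_k$, for $1\le k<d$: the support is a smooth $k$-dimensional submanifold without boundary, of reach at least $4m$, on which $P$ has density at least $p_{\min}$ with respect to $k$-dimensional volume. Set $\gamma_k=k/2$.

**Theorem 4. Adaptive minimax optimality.** *Run Algorithm 1 on $n$ i.i.d. examples, with $T=\lceil\log^3n\rceil$ and $\lambda=n^{d+2}$. There are $C,c,n_0>0$, depending only on $d,m,B,p_{\min}$, such that the following hold for $n\ge n_0$ and $1\le k\le d$.*

*(i) For every $P\in\mathcal P_k$, with probability at least $1-1/n$,*
$$\|\hat f-m-S\|_B\le C(\log n/n)^{1/\gamma_k}.$$

*(ii) Suppose that $B$ contains a ball of radius $20m$ and that $p_{\min}$ is small enough in terms of $d,m$. For every estimator $\hat S$, some $P\in\mathcal P_k$ satisfies $\|\hat S-S\|_B\ge c(\log n/n)^{1/\gamma_k}$ with probability at least $1/3$.*

In both models, the error is of smaller order than the largest gaps in a uniform sample, which have size $(\log n/n)^{1/k}$.

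### 4.2 Certificates for the true support

The Lipschitz constraint certifies that a prediction is stable. A bound $\|\hat f-m-S\|_B\le\varepsilon$ also certifies that it is correct. If $x\in B$ and $|\hat f(x)-m|>\varepsilon$, the sign of $\hat f(x)-m$ gives the true label of every point at distance less than $|\hat f(x)-m|-\varepsilon$ from $x$. This radius is within $2\varepsilon$ of the best possible one, $|S(x)|$.

### 4.3 Limitations

As in the main theorem of [1], we study exact minimizers over all 1-Lipschitz functions, with exact integration over the artificial negatives. We do not analyze network approximation, stochastic optimization or the Newton–Raphson sampler. The positive examples are assumed to contain no outliers.

## 5 Conclusion and future work

The HKR loss recovers the SDF up to a bias determined by the mass imbalance across the boundary. Combined with rejection of negatives, it learns the SDF from one class at the minimax rate. It remains open whether, on smooth domains, $\lambda$ in Theorem 4 can be reduced to roughly $n^{2/(d+1)}$, the scale suggested by Theorem 2.

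## References

[1] L. Béthune, P. Novello, G. Coiffier, T. Boissin, M. Serrurier, Q. Vincenot, A. Troya-Galvis. Robust one-class classification with signed distance function using 1-Lipschitz neural networks. *ICML*, 2023.

[2] M. Serrurier, F. Mamalet, A. González-Sanz, T. Boissin, J.-M. Loubes, E. del Barrio. Achieving robustness in classification using optimal transport with hinge regularization. *CVPR*, 2021.

[3] G. Coiffier, L. Béthune. 1-Lipschitz neural distance fields. *Computer Graphics Forum*, 2024.

[4] L. Béthune et al. Pay attention to your loss: understanding misconceptions about 1-Lipschitz neural networks. *NeurIPS*, 2022.

[5] L. C. Evans, W. Gangbo. Differential equations methods for the Monge–Kantorovich mass transfer problem. *Mem. AMS*, 1999.

[6] S. Lunz, O. Öktem, C.-B. Schönlieb. Adversarial regularizers in inverse problems. *NeurIPS*, 2018.

[7] A. Rodríguez-Casal. Set estimation under convexity type assumptions. *Ann. IHP Probab. Stat.*, 2007.

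[8] C. Genovese, M. Perone-Pacifico, I. Verdinelli, L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.*, 2012.

[9] A. Kim, H. Zhou. Tight minimax rates for manifold estimation under Hausdorff loss. *Electron. J. Stat.*, 2015.

[10] E. Aamari, C. Aaron, C. Levrard. Minimax boundary estimation and estimation with boundary. *Bernoulli*, 2023.

[11] I. Steinwart, D. Hush, C. Scovel. A classification framework for anomaly detection. *JMLR*, 2005.

[12] H. Yu, J. Han, K. Chang. PEBL: positive example based learning for web page classification using SVM. *KDD*, 2002.

[13] H. Federer. Curvature measures. *Trans. AMS*, 1959.

[14] P. Niyogi, S. Smale, S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.*, 2008.

[15] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

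## A Proofs for the population risk

### A.1 Comparison lemma and geometric facts

**Lemma 1 (Comparison).** *Let $P,Q$ be any compactly supported distributions, $f$ a minimizer, and $\phi$ any 1-Lipschitz function. Then*
$$P(f<\phi)+\lambda P(f<\phi,\ f<m)\le Q(f<\phi)+\lambda Q(f<\phi,\ f\ge-m),\tag{1}$$
$$Q(f>\phi)+\lambda Q(f>\phi,\ f>-m)\le P(f>\phi)+\lambda P(f>\phi,\ f\le m).\tag{2}$$

*Proof.* For $s>0$, the function $f_s=\min(f+s,\max(f,\phi))$ is 1-Lipschitz. The quotient $(f_s-f)/s$ lies in $[0,1]$ and tends to $\mathbf 1_{\{f<\phi\}}$ as $s\downarrow0$. The positive and negative losses have right derivatives $-1-\lambda\mathbf 1_{\{f<m\}}$ and $1+\lambda\mathbf 1_{\{f\ge-m\}}$. Dominated convergence in $(\mathcal E(f_s)-\mathcal E(f))/s\ge0$ gives (1). Replacing $(f,\phi,P,Q)$ with $(-f,-\phi,Q,P)$ gives (2). ∎

**The function $F_K$.** Its two defining formulas are 1-Lipschitz and agree on $\partial W_K$, so $F_K$ is 1-Lipschitz. Clearly $F_K\ge m$ on $K$ and $F_K\le-m$ off $W_K$. Since $S$ is 1-Lipschitz and $W_X^c=\{S\le-2m\}$, we have $F_X\ge S+m$.

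**Rays.** Suppose $X$ has reach at least $4m$. Then
$$S(x)\ge-3m\quad\Longrightarrow\quad|x-z|=S(x)+3m\ \text{ for some $z$ with }S(z)=-3m.\tag{3}$$
Indeed, let $x\notin X$ have nearest point $y\in X$, and put $\nu=(x-y)/|x-y|$. By [13, Theorem 4.8], $\operatorname{dist}(y+s\nu,X)=s$ for $0\le s<4m$, so $z=y+3m\nu$ works. Taking limits gives (3) on $\Gamma$. For $x\in X$, use the point $z$ attached to a nearest boundary point. The triangle inequality and the Lipschitz property of $S$ give the equality.

Consequently, $S$ decreases at unit speed on $[x,z]$. Stopping at the level $-2m$ shows that $F_X=S+m$.

**Lenses.** Consider two balls of radii $R_1,R_2\ge m$ whose centers are at distance at most $R_1+R_2-u$, where $0<u\le2m$. Their intersection has volume at least
$$L(u):=c_d\,m^{(d-1)/2}u^{(d+1)/2}.\tag{4}$$
To see this, note that they contain balls of radius $m$ with centers at distance at most $2m-u$. The intersection of these contains a double cone of half-height $u/2$ and radius $\sqrt{mu/2}$. In particular, $L(u)\le|D(0,m)|$.

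### A.2 Proof of Theorem 1

**(i)** Apply Lemma 1 with $\phi=F_X$. Since $F_X\ge m$ on $X$ and $F_X\le-m$ on $Z$, it gives
$$(1+\lambda)P(f<m)\le1,\qquad(1+\lambda)Q(f>-m)\le1.$$
Let $\delta=\max_X(m-f)_+$ and $\delta'=\max_Z(m+f)_+$. If $\delta>0$, then $f<m$ on the ball of radius $\delta$ around a maximizer. Hence $\delta\le r_P(\lambda)$, and likewise $\delta'\le r_Q(\lambda)$.

The Lipschitz property gives
$$f\ge m-\delta-\operatorname{dist}(\cdot,X),\qquad f\le-m+\delta'+\operatorname{dist}(\cdot,Z).$$
The first bound says that $f\ge S+m-\delta$ off $X$, so $f\ge F_X-\delta$ on $Z$. The right side of (1) thus vanishes for $\phi=F_X-\delta$. Hence $P(f<F_X-\delta)=0$, and $f\ge F_X-\delta$ on $X$ by continuity.

Since $\partial W_X\subset Z$, the second bound says that $f\le F_X+\delta'$ on $W_X\supset X$. Inequality (2) with $\phi=F_X+\delta'$ extends this to $Z$. We have proved
$$-\delta\le f-F_X\le\delta'\ \text{ on }X\cup Z,\qquad S+m-\delta\le f\le F_X+\delta'\ \text{ on }B.\tag{5}$$
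Both claims follow.

**(ii)** Fix $\theta\in(1/d,1/\sqrt d)$ and let $K=\{z:z_i\le-\theta|z|\text{ for all }i\}$. This cone has nonempty interior and $S(z)=-|z|$ on it, so $Q(K)>0$. The function
$$\psi(x)=\inf_{z\in K}\big(|x-z|-|z|\big)$$
is 1-Lipschitz, and $\psi\le S$ on $K$. For $x\in X$ and $z\in K\setminus\{0\}$, we have $|x-z|-|z|\ge\langle x,-z/|z|\rangle$. Hence $\psi(x)\ge\theta\sum_ix_i$, whereas $S(x)\le\frac1d\sum_ix_i$.

For $s>0$, let $g=m+\min(S,\psi-s)$. Then $g\le S+m$ everywhere and $g\le S+m-s$ on $K$. On $X$,
$$S+m-g\le\Big(s-(\theta-\tfrac1d)\sum_ix_i\Big)_+.$$
Therefore
$$\mathcal E(f)\le\mathcal E(g)\le\mathcal E(S+m)-sQ(K)+C(1+\lambda)s^{d+1}.$$
On the other hand, $S+m$ has zero hinge term, so
$$\mathcal E(f)\ge\int f\,d(Q-P)\ge\mathcal E(S+m)-2\|f-m-S\|_{X\cup Z}.$$
Take $s$ to be a small constant times $(1+\lambda)^{-1/d}$. ∎

### A.3 Proof of Theorem 2

We use two observations. First, for any 1-Lipschitz $f$, the error $e=f-m-S$ satisfies
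$$e(x)\le e(\pi x)\ \text{ for }x\in X,\qquad e(z)\ge e(\pi z)\ \text{ for }z\notin X.\tag{6}$$
This holds for any choice of nearest point.

Second, let $g$ be Lipschitz on $\Gamma$, and let $s>0$ satisfy $s\operatorname{Lip}(g)\le1$. Define
$$\phi_s(x)=\begin{cases}\min_{y\in\Gamma}\,(sg(y)+|x-y|)&\text{if }x\in X,\\ \max_{y\in\Gamma}\,(sg(y)-|x-y|)&\text{otherwise.}\end{cases}$$
Both formulas are 1-Lipschitz and equal $sg$ on $\Gamma$, so $\phi_s$ is 1-Lipschitz. If $y$ is an optimizer, then $|x-y|\le|S(x)|+2s\|g\|_\Gamma$, and $(\phi_s(x)-S(x))/s$ lies between $g(y)$ and $g(\pi x)$. Thus
$$|\phi_s-S|\le s\|g\|_\Gamma,\qquad(\phi_s-S)/s\to g\circ\pi\quad\text{as }s\downarrow0.\tag{7}$$
The convergence holds wherever the nearest point is unique, and it is uniform on compact sets of such points.

**(i)** Suppose $\pi_\#P=\pi_\#Q$. By (6), $\int e\,d(Q-P)\ge0$ for every 1-Lipschitz $f$. So $S+m$ minimizes the linear part of the risk, and it has zero hinge term. It is therefore a minimizer, and every minimizer has zero hinge term. By (5) with $\delta=\delta'=0$, all minimizers coincide on $X\cup Z$.

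Conversely, if some minimizer equals $S+m$ on $X\cup Z$, then $S+m$ is a minimizer. We have $P(S=0)=0$ by assumption. Also $Q(S=-2m)=0$, because $|\nabla S|=1$ almost everywhere off $X$, which makes this level set Lebesgue-null. By (7), the hinge term of $m+\phi_s$ is $o(s)$, and
$$0\le\mathcal E(m+\phi_s)-\mathcal E(m+S)=s\int g\circ\pi\,d(Q-P)+o(s).$$
Applying this to $\pm g$ for every Lipschitz $g$ gives $\pi_\#P=\pi_\#Q$.

**(ii), upper bound.** The map $(y,s)\mapsto y+s\nu(y)$ gives coordinates for $|s|<4m$. In these coordinates $S=-s$ and $\pi=y$, and the Jacobian is $\det(\mathrm{Id}+s\nabla_\Gamma\nu)>0$.

Fix $H>\|h\|_\infty$. Put $t=H/\lambda$, $e=f_\lambda-m-S$ and $A=\{y\in\Gamma:e(y)<-t\}$. Inequality (1) with $\phi=S+m-t$, together with (6), gives
$$P(\pi^{-1}A)+\lambda P(\pi^{-1}A\cap\{S\le t\})\le Q(\pi^{-1}A).$$
In normal coordinates, this implies
$$\int_A(Hp+o(1))\,d\sigma\le\int_A(\beta-\alpha)\,d\sigma\le\|h\|_\infty\int_Ap\,d\sigma,$$
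where $o(1)$ is uniform on $\Gamma$ as $\lambda\to\infty$. For large $\lambda$ we get $\sigma(A)=0$. Since $A$ is relatively open, it is empty. By (6), $e\ge-t$ off $X$. The right side of (1) now vanishes, so $e\ge-t$ on $X$ as well.

Similarly, let $A'=\{y\in\Gamma:e(y)>t\}$. Inequality (2) with $\phi=S+m+t$ gives
$$Q(\pi^{-1}A')+\lambda Q(\pi^{-1}A'\cap\{S\ge-2m-t\})\le P(\pi^{-1}A').$$
Hence $\int_{A'}(H\tilde q+o(1))\,d\sigma\le\|h\|_\infty\int_{A'}\tilde q\,d\sigma$, and $A'$ is empty for large $\lambda$. Then $e\le t$ on $X$ by (6), and on $Z$ by (2). The bound also holds in the gap between them, because $e$ is nondecreasing along outward normals. Thus $\limsup\lambda\|e\|_B\le\|h\|_\infty$.

**(ii), lower bound.** We use a Γ-convergence argument. For bounded measurable $w$, define
$$\begin{aligned}R_\lambda(w)&=\lambda\big[\mathcal E(S+m+w/\lambda)-\mathcal E(S+m)\big]\\&=\int w\,d(Q-P)+\lambda\int(-w-\lambda S)_+\,dP+\lambda\int\big(w+\lambda(S+2m)\big)_+\,dQ.\end{aligned}$$
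For measurable $v$ on $\Gamma$, integration in normal coordinates gives $R_\lambda(v\circ\pi)=I(v)+o(1)$, uniformly when $\|v\|_\Gamma$ stays bounded. Here
$$I(v)=\int_\Gamma\Big[(\beta-\alpha)v+\tfrac12p\,(v_-)^2+\tfrac12\tilde q\,(v_+)^2\Big]d\sigma.$$
The integrand is uniformly strongly convex in $v$ and is minimized at $h$. Hence $I(v)\ge I(h)+c\|v-h\|_{L^2}^2$.

Let $v_\lambda=\lambda e|_\Gamma$, which is uniformly bounded for large $\lambda$. The positive loss is decreasing and the negative loss is increasing. So (6) and optimality give, for every Lipschitz $g$ and large $\lambda$,
$$R_\lambda(v_\lambda\circ\pi)\le R_\lambda(\lambda e)\le R_\lambda\big(\lambda(\phi_{1/\lambda}-S)\big)=I(g)+o(1).$$
For the last equality, the linear term converges by (7) and dominated convergence. The hinge integrands are supported on layers of mass $O(1/\lambda)$ inside $\{|S|\le3m\}$, where the convergence in (7) is uniform.

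Lipschitz functions are dense in $L^2(\sigma)$, so $\limsup I(v_\lambda)\le I(h)$. Thus $v_\lambda\to h$ in $L^2(\sigma)$, which implies $\liminf\|v_\lambda\|_\Gamma\ge\|h\|_\infty$. ∎

## B Alternating minimization (Theorem 3)

Write $F_n=F_{\{x_1,\dots,x_n\}}$. Choose $C_d$ so that $L(\eta)=3T|B|/\lambda$. Then
$$(T+1)|B|/\lambda<L(\eta)\le|D(0,m)|\le|B|/4.\tag{8}$$

**Step 1: the minimizer on the negatives.** Suppose $|Z_t|>0$. The function $\max_i(f_t(x_i)-|\cdot-x_i|)$ is 1-Lipschitz, is at most $f_t$, and agrees with $f_t$ on the sample. The negative loss is strictly increasing, so the two functions agree $Q_t$-almost everywhere. Since $Z_t$ is relatively open in the convex body $B$, continuity gives
$$f_t(z)=\max_i\big(f_t(x_i)-|z-x_i|\big)\quad\text{for all }z\in Z_t.\tag{9}$$
This has two consequences. First, $Z_t\cap\{f_t=-m\}$ lies in finitely many spheres and is null. Second, any bound $f_t\le S+b$ on the sample extends to $Z_t$.

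**Step 2: few correct negatives are discarded.** Apply (2) with $\phi=F_n$. Its right side is at most $1$, because $F_n\ge m$ on the sample. Off $W$, the inequality $f_t>-m$ implies $f_t>F_n$. With Step 1, this gives
$$\lambda\,Q_t(\{f_t\ge-m\}\setminus W)\le1.$$
So each round discards volume at most $|B|/\lambda$ outside $W$. By induction, using (8) and $|W|\le|B|/4$, we get $|Z_t|\ge|B|/2$ for $t\le T+1$. The algorithm is thus well defined, and
$$|(B\setminus W)\setminus Z_{T+1}|<L(\eta).\tag{10}$$

**Step 3: all negatives near the sample are discarded.** Put $V_t=|Z_t\cap W|$ and $\theta_t=P_n(f_t<m)$. Apply (1) with $\phi=F_n$. A point with $-m\le f_t<F_n$ lies in $W$, so
$$\lambda\theta_t\le1+\lambda\,\frac{V_t-V_{t+1}}{|Z_t|}.$$
Either $\theta_t=0$ or $\theta_t\ge1/n\ge2/\lambda$. In both cases,
$$V_t-V_{t+1}\ge|B|\theta_t/4.\tag{11}$$

Next, if $z\in Z_{t+1}$ and $|x_i-z|<2m$, then $f_t(x_i)<m$. Therefore
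$$V_{t+1}=\frac1n\sum_{i=1}^n\int_{Z_{t+1}\cap D(x_i,2m)}\frac{dz}{P_n(D(z,2m))}\le\kappa|B|\theta_t.\tag{12}$$
Together, (11) and (12) give $V_t\ge(1+\frac1{4\kappa})V_{t+1}$.

Suppose $V_T>0$. By (12), $\theta_t\ge1/n$ for all $t<T$. Summing (11) and using $V_0\le|B|/4$ gives $T\le n$. Moreover,
$$\frac{|B|}{4n}\le V_{T-1}\le\Big(1+\frac1{4\kappa}\Big)^{-(T-1)}\frac{|B|}4.$$
Since $\log(1+1/x)\ge1/(1+x)$, this gives $T\le1+(1+4\kappa)\log n$. The two bounds contradict the choice of $T$.

Hence $V_T=0$, and the open set $Z_T\cap W$ is empty. By (11), $\theta_T=0$.

**Step 4: the lower bound.** Since $f_T\ge m$ on the sample and $Z_T\cap W=\emptyset$, we have $f_T\ge F_n$ on $Z_T$. As $F_n$ is 1-Lipschitz, $\hat f\ge F_n$ everywhere. It remains to check that $F_n\ge S+m-\rho$.

By assumption, $S\le-2m+\rho$ on $W^c$. For $x\in W$, this gives $\operatorname{dist}(x,W^c)\ge S(x)+2m-\rho$, as required. A point $x\notin W$ is at distance $\operatorname{dist}(x,X)-2m+\rho$ from $X^{2m-\rho}\subset W$. It is therefore within $\operatorname{dist}(x,X)+\rho$ of the sample, which is again the required bound.

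**Step 5: the upper bound in (i).** If $S(z)=-3m$, then $D(z,m)\subset B\setminus W$. By (8) and (10), this ball meets $Z_{T+1}$. Hence $\hat f(z)<0$, and $f_t(z)<0$ for all $t\le T$.

Write $\chi=\chi(m)$, so that $\chi\ge3m$. Each point of $\Gamma$ is within $\chi$ of such a $z$. Thus $\hat f$ and all the $f_t$ are at most $S+\chi$ on $X$. By (9), $f_t\le S+\chi$ on $Z_t$. This proves the claim on $X\cup Z_T$.

Any other $x\in B$ was discarded at some round $t$, so $-m\le f_t(x)\le S(x)+\chi$. Hence $|S(x)|\le\chi+m$. Since $\hat f(x)\le\chi+|S(x)|$, we obtain
$$\hat f(x)-m-S(x)\le3\chi+m\le4\chi.$$

**Step 6: the upper bound in (ii).** Suppose that $f_t(x_i)\ge S(x_i)+m+\eta$ for some $i$ and some $t\le T$. Then $f_t>-m$ on $D(x_i,S(x_i)+2m+\eta)$, so this ball misses $Z_{T+1}$. Let $z$ be given by (3) for $x_i$. By (4), the ball meets $D(z,m)\subset B\setminus W$ in volume at least $L(\eta)$. This contradicts (10).

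By (9), it follows that $f_t\le S+m+\eta$ on $Z_t$ for all $t\le T$. Since $\eta<m$, no point with $S\le-3m$ is ever discarded. Thus $\hat f\le S+m+\eta$ on $B\cap\{S\le-3m\}$. Property (3) and the Lipschitz bound extend this to the rest of $B$. ∎

## C Minimax rates (Theorem 4)

### C.1 Two volume estimates

Let $P\in\mathcal P_k$ and $\gamma=\gamma_k$. We claim that there are $a,A>0$, uniform over the class, such that
$$P(D(z,2m))\ge au^\gamma\quad\text{if }0<u\le2m\text{ and }\operatorname{dist}(z,X)\le2m-u,\tag{13}$$
$$\big|\{z\in D(x,2m):\operatorname{dist}(z,X)\ge2m-u\}\big|\le Au^\gamma\quad\text{if }x\in X\text{ and }u>0.\tag{14}$$
By enlarging $A$, it suffices to prove (14) for $u\le m$.

**Domains.** Every $x\in X$ lies in a closed ball of radius $m$ contained in $X$. Its center $b$ can be taken to be $x$ if $S(x)\ge m$, and $\pi x-m\nu(\pi x)$ otherwise.

For (13), take $x\in X$ nearest to $z$, and apply (4) to $D(z,2m)$ and $D(b,m)$.

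For (14), put $v=z-x$ and $w=x-b$. Then $2m-u\le|v|<2m$, $|w|\le m$ and $|v+w|\ge3m-u$. Hence
$$|v-2w|^2=3|v|^2+6|w|^2-2|v+w|^2\le12mu.$$
So $v$ lies in the intersection of a spherical shell of thickness $u$ with a ball of radius $\sqrt{12mu}$. This set has volume $O(u^{(d+1)/2})$.

**Manifolds.** We use three standard consequences of having reach at least $4m$:

- $\operatorname{dist}(x'-x,T_xX)\le|x'-x|^2/(8m)$ for $x,x'\in X$ [13, Theorem 4.18].
- $X\cap D(x,s)$ has $k$-volume at least $c_ks^k$ for $x\in X$ and $s\le m$ [14, Lemma 5.3].
- Unit-speed geodesics have acceleration at most $1/(4m)$ [14, Proposition 6.1].

For (13), take $x\in X$ nearest to $z$. Then $z-x$ is normal to $X$, so for $x'\in X$,
$$|x'-z|^2\le|x-z|^2+\tfrac32|x'-x|^2\le4m^2-2mu+\tfrac32|x'-x|^2.$$
Thus $D(z,2m)$ contains $X\cap D(x,\sqrt{mu/2})$, which proves (13).

For (14), let $v$ be the tangential component of $z-x$ at $x$. Let $\xi$ be the unit-speed geodesic from $x$ in direction $v$. Then
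$$|\xi(s)-z|^2\le4m^2-2s|v|+\tfrac32s^2.$$
Taking $s=2|v|/3$ and using $|\xi(s)-z|\ge2m-u$ gives $|v|^2\le6mu$. The normal component has length at most $2m$, so the volume is $O(u^{k/2})$.

### C.2 Upper bound

Open balls have VC dimension $d+1$. By the relative deviation inequality [15, Theorem 5.1], with probability at least $1-1/n$, every ball $D$ satisfies
$$P(D)-P_n(D)\le\sqrt{b_d\,P(D)\log n/n},$$
where $b_d$ depends only on $d$. We work on this event. Set
$$\rho=\Big(\frac{4b_d\log n}{an}\Big)^{1/\gamma},\qquad u(z)=2m-\operatorname{dist}(z,X).$$
For large $n$ we have $\rho\le2m$. If $u(z)\ge\rho$, then (13) gives $P_n(D(z,2m))\ge a\,u(z)^\gamma/2>0$. In particular, $X^{2m-\rho}\subset W$.

To bound $\kappa$, split $D(x_i,2m)$ into the set $\{u<\rho\}$ and the layers $\{2^j\rho\le u<2^{j+1}\rho\}$. On the first set the integrand is at most $n$. By (14),
$$|B|\kappa\le nA\rho^\gamma+\sum_{j\ge0:\ 2^j\rho\le2m}\frac{2A(2^{j+1}\rho)^\gamma}{a(2^j\rho)^\gamma}=O(\log n).$$
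The threshold on $T$ in Theorem 3 is therefore $O(\log^2n)$. With the stated parameters, $\eta=O(n^{-2})=O(\rho)$, and all hypotheses of Theorem 3(ii) hold for large $n$. This proves (i).

### C.3 Lower bound

Let $j=\min(k,d-1)$. Take a $j$-sphere $\Sigma$ of radius $8m$, concentric with the given ball in $B$. Let $P_0$ be uniform on $\Sigma$ if $k<d$, and uniform on the ball bounded by $\Sigma$ if $k=d$.

For small $w$, choose $M\ge cw^{-j}$ disjoint caps of radius $w$ on $\Sigma$. For $\omega\in\{0,1\}^M$, push each cap with $\omega_i=1$ radially inward by a rescaled smooth bump of depth $c'w^2$. For small $c'$, this deformation extends to a diffeomorphism that is $C^2$-close to the identity, uniformly in $w$ and $\omega$. Reach is stable under such maps [13, Theorem 4.19], so it remains at least $4m$.

The $i$-th *cell* is the $i$-th cap if $k<d$. If $k=d$, it is the radial layer of depth $2c'w^2$ below that cap. Each cell has $P_0$-mass at most $Cw^{2\gamma}$. Define $P_\omega$ by spreading the mass of each deformed cell uniformly over its deformed version, leaving $P_0$ unchanged elsewhere. For small $p_{\min}$, every $P_\omega$ belongs to $\mathcal P_k$.

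Choose $w$ so that $Cw^{2\gamma}=\theta\log n/n$, where $\theta=j/(8\gamma)$. Then $M\ge c(n/\log n)^{4\theta}$. For large $n$, each cell contains no sample point with probability at least $n^{-2\theta}$. So the expected number of empty cells tends to infinity. These events are pairwise negatively correlated, because $(1-s-t)^n\le(1-s)^n(1-t)^n$. By Chebyshev's inequality, some cell is empty with probability tending to one.

Now draw $\omega$ uniformly. The likelihood does not depend on the bit of an empty cell, so that bit is uniform given the sample. At the center of the corresponding cap of $\Sigma$, the SDF equals $0$ for one value of the bit and is at most $-c''w^2$ for the other. Every estimator therefore has error at least $c''w^2/2$ with probability at least $1/2-o(1)$, on average over $\omega$. Since $w^2$ has order $(\log n/n)^{1/\gamma}$, this proves (ii). ∎
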